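# Justifying Contrastive Divergence Independently of the Number of Units

Claude

*Autonomous unpublished manuscript*

## Abstract

We examine the bias of k-step Contrastive Divergence (CD-k) in binary Restricted Boltzmann Machines with weights of arbitrary sign and magnitude. Known bounds of this generality are informative only when k is exponential in the number of units. We show that the relevant size is instead that of the pieces into which the network falls when a small part of its weight is removed. For every architecture, sparse or dense, we bound the mean-square bias along segments of parameter space from above and from below in these terms. Consequently, this bias vanishes uniformly over a family of architectures, at every weight magnitude, if and only if the family is hyperfinite. For local architectures in dimension $d\ge2$, which include convolutional ones, its exact worst-case order is $(\log k)^{-1/(d-1)}$. We also prove that at every parameter value CD-k ascends a smoothed log-likelihood, up to an explicit error. None of these results requires the Gibbs chain to have mixed.

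## 1 Introduction

Restricted Boltzmann Machines (RBMs) are usually trained by **Contrastive Divergence** (Hinton, 2002). This algorithm replaces the model expectation in the log-likelihood gradient by the outcome of k Gibbs steps started at a training example. In practice k is not increased with the number n of units, even for convolutional RBMs on large images (Lee, Grosse, Ranganath, & Ng, 2009).

The standard justification is due to Bengio and Delalleau (2009, Theorem 3.3 and eq. 29). They proved that the bias vanishes as $k\to\infty$ for a fixed model. With $d_x$ visible units and weights $W_{ij}$, their bound has the form
$$2^{d_x}(1-\gamma)^k,\qquad\text{where }\gamma\le e^{-\sum|W_{ij}|}.\tag{1}$$
Fischer and Igel (2011) sharpened it, but their rate is still exponentially close to one in n.

Much better rates are known for small weights (Tosh, 2016; see also Eldan, Koehler, & Zeitouni, 2022), for a range of equal weights (Kwon, Qin, Wang, & Wei, 2024), and for certain positively weighted models (Feng, Guo, & Yang, 2026). These are all mixing results. Statistical analyses of CD likewise assume some form of spectral gap (Jiang, Wu, Jin, & Wong, 2018; Glaser, Huang, & Gretton, 2024). Yet Bengio and Delalleau observed that CD stays useful after mixing has become slow.

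Here we determine when their theorem holds uniformly in n. Let $\phi(M)$ be the least weight per unit whose removal breaks the architecture into pieces of at most M units, and let α be the magnitude of the parameters. Our main result, Theorem 4.3, shows that the mean-square bias per unit, from the worst starting point, is at most
$$96\,\alpha\,\phi(\alpha^{-1}\log k)+24\,\alpha\,e^{-\sqrt k}.$$
It also shows that this bias can be as large as $\phi(\lceil\log k\rceil)^2/64$, once α exceeds a threshold depending only on that value of φ. The mean is taken along an arbitrary segment of parameter space. Some averaging is unavoidable, since uniform convergence fails at exceptional parameter values even on the square grid. We then treat individual coordinates of the bias, find the exact rate for local architectures, and prove an ascent property valid at all parameter values.

The inspiration comes from statistical mechanics. Holley (1971) used the decrease of free energy to study lattice dynamics at all temperatures, without a rate. Jonasson and Steif (1999) related amenability of an infinite graph to equilibrium phase transitions in a field. Schonmann (1994) found the lifetime of metastable states for single-site Ising dynamics. Slowly mixing chains are also studied, for other purposes, by Liu, Mohanty, Raghavendra, Rajaraman, and Wu (2024). Other borrowed tools are credited where they are used.

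Below, a prime denotes transposition. The additive parameters of the units are called offsets, so that "bias" always refers to the estimator.

## 2 Restricted Boltzmann Machines and Their Architectures

### 2.1 Restricted Boltzmann Machines

An RBM has a set V of n binary units, with state $u=(x,h)$ split into visible and hidden parts. Its law is
$$P_\theta(u)=\exp\Big(\sum_ib_iu_i+\sum_{\{i,j\}}W_{ij}u_iu_j-\psi(\theta)\Big)=e^{\theta'T(u)-\psi(\theta)},$$
where each edge $\{i,j\}$ joins a visible unit to a hidden one and $\theta=(W,b)$. We write $\|\cdot\|_1$ for the sum of the absolute values of the coordinates, counting each edge once. For any law Q and vector z,
$$KL(Q\|P_{\theta+z})=KL(Q\|P_\theta)-z'E_QT+\psi(\theta+z)-\psi(\theta).\tag{2}$$

### 2.2 Contrastive Divergence

Start the Gibbs chain $X_1\Rightarrow H_1\Rightarrow X_2\Rightarrow\cdots$ at $X_1=x$, and let $Q_k^x$ be the law of $(X_{k+1},H_{k+1})$. The CD-k update is $E[T|X=x]-E[T|X=X_{k+1}]$. Its mean is $\Delta_k(x)=E[T|X=x]-E_{Q_k^x}T$, and its **bias** is
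$$\delta_k(x;\theta)=\nabla\log P_\theta(x)-\Delta_k(x)=E_{Q_k^x}T-E_{P_\theta}T.$$
This is the residual term in the theorem of Bengio and Delalleau. For a model $\theta+tv$ with scalar parameter t, such as a shared filter coefficient, the bias is $v'\delta_k$. We also set
$$D_k(\theta)=\max_xKL(Q_k^x\|P_\theta).$$

### 2.3 Architectures

An **architecture** A assigns numbers $A_{ij}=A_{ji}\ge0$ to the edges, with $\sum_jA_{ij}\le1$ for every unit i. Edges with $A_{ij}=0$ are absent. Write $A(S_1,S_2)=\sum_{i\in S_1,j\in S_2}A_{ij}$.

For a coordinate e of θ, let $A_e=A_{ij}$ if e is the weight $W_{ij}$, and $A_e=1$ if e is an offset. Then $p=\sum_eA_e$ lies in $[n,3n/2]$. We measure parameters and gradients by
$$\|\theta\|=\max_e\frac{|\theta_e|}{A_e},\qquad\langle g,\tilde g\rangle=\frac1p\sum_eA_eg_e\tilde g_e,\qquad\|g\|_{\rm rms}^2=\langle g,g\rangle.$$
No RBM is excluded. If $|b_i|+\sum_j|W_{ij}|\le\alpha$ for all i, which is the measure of magnitude behind eq. 1, then $\|\theta\|\le\alpha$ for $A=|W|/\alpha$.

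The **fragmentation profile** $\phi_A(M)\in[0,1/2]$ is $1/n$ times the least total A-weight of a set of edges whose deletion leaves connected components of at most $\max(1,M)$ units. Extending the terminology of Elek (2007), a family of architectures is **hyperfinite** if $\sup_A\phi_A(M)\to0$ as $M\to\infty$.

For $\alpha\ge1$, the **mean-square bias** is
$$\mathcal B_k(A,\alpha)=\sup\int_0^1\max_x\Big(\frac{v'\delta_k(x;\theta+tv)}n\Big)^2dt.$$
The supremum is over θ and v with $\|v\|\le1$ and $\|\theta+tv\|\le\alpha$ for $0\le t\le1$. We divide by n because that is the scale of the gradient along v. The starting point x may depend on t.

## 3 Bias Bound via Entropy Decay

For $f\ge0$ and a random variable Z, put
$$\mathrm{Ent}(f|Z)=E\Big[f\log\frac f{E[f|Z]}\Big]=\inf_{g=g(Z)>0}E\Big[f\log\frac fg-f+g\Big].\tag{3}$$
We write $\mathrm{Ent}f$ when Z is constant. The last integrand is nonnegative, and conditioning on more variables decreases the infimum. We also use the chain rule
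$$\mathrm{Ent}(f|Z)=\mathrm{Ent}(f|Z,Y)+\mathrm{Ent}\big(E[f|Z,Y]\,\big|\,Z\big).$$

Define the **depth** of a set B of units by $\omega_W(B)=0$ if $|B|=1$, and otherwise by
$$\omega_W(B)=\min\Big\{\sum_{i\in B_1,j\in B_2}|W_{ij}|+\max\big(\omega_W(B_1),\omega_W(B_2)\big)\Big\},$$
where the minimum is over partitions of B into two nonempty sets. Let $\omega(W)=\omega_W(V)$. Connected components can be separated at no cost, so $\omega(W)$ is at most the largest total absolute weight of a component.

The first lemma combines the perturbation argument of Holley and Stroock (1987) with a tensorization step of Caputo and Parisi (2021). The recursion is in the spirit of Chen (2023).

**Lemma 3.1.** *In an RBM with weights W and arbitrary offsets, every $f\ge0$ satisfies*
$$\mathrm{Ent}f\le e^{\omega(W)}\big(\mathrm{Ent}(f|X)+\mathrm{Ent}(f|H)\big).$$

*Proof.* We use induction on n. With one unit, one layer is empty and the claim is immediate.

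Otherwise take an optimal partition $B_1,B_2$, and let c be the absolute weight between its parts. Deleting those edges gives a law $P^0$ under which the two parts $U^1=(X^1,H^1)$ and $U^2=(X^2,H^2)$ are independent. Each part satisfies the inequality with constant $C=e^{\omega(W)-c}$.

Work under $P^0$, and put $f_1=E[f|U^1]$. Then
$$\mathrm{Ent}f=\mathrm{Ent}(f|U^1)+\mathrm{Ent}f_1\le C\sum_{Z\in\{X,H\}}\big(\mathrm{Ent}(f|U^1,Z^2)+\mathrm{Ent}(f_1|Z^1)\big).$$
By independence, $f_1$ is the average over $Z^2$ of $g=E[f|U^1,Z^2]$. The functional $\mathrm{Ent}(\cdot|Z^1)$ is convex, because $a\log(a/b)$ is jointly convex. Hence $\mathrm{Ent}(f_1|Z^1)\le\mathrm{Ent}(g|Z^1,Z^2)$. By the chain rule, each summand above is at most $\mathrm{Ent}(f|Z)$. So $P^0$ satisfies the inequality with constant C.

By eq. 3, passing from $P^0$ to P multiplies each entropy by a factor between $\min P/P^0$ and $\max P/P^0$. The ratio of these two numbers is at most $e^c$. □

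The next lemma allows any part R of the weights to be discarded, at an additive cost that does not accumulate along the chain. Its Gaussian variables are a Hubbard–Stratonovich transformation, as used by Bauerschmidt and Bodineau (2019).

**Lemma 3.2.** *For every RBM, every decomposition $W=W^0+R$ and every $k\ge1$,*
$$D_k(\theta)\le2\|R\|_1+\|W\|_1\big(1-e^{-\omega(W^0)}\big)^{2k-1}.\tag{4}$$

*Proof.* Given the state u, draw for each edge
$$Y_{ij}=|R_{ij}|^{1/2}\big(u_i+\mathrm{sign}(R_{ij})u_j\big)+\xi_{ij},$$
with independent standard Gaussian $\xi_{ij}$. Since $u_i^2=u_i$, the log-density of Y given u is $-\sum R_{ij}u_iu_j$ plus an affine function of u. Thus $P(\cdot|Y)$ is an RBM with weights $W^0$.

The laws of Y given two different states have divergence at most $\frac12\sum4|R_{ij}|=2\|R\|_1$. By convexity, the same holds for any two mixtures of these laws. So every density $f=Q/P$ satisfies $\mathrm{Ent}\,E[f|Y]\le2\|R\|_1$.

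Apply the chain rule, then Lemma 3.1 conditionally on Y, and then drop Y from the conditioning. This gives
$$\mathrm{Ent}f\le2\|R\|_1+e^{\omega(W^0)}\big(\mathrm{Ent}(f|X)+\mathrm{Ent}(f|H)\big).\tag{5}$$

Let $f_1,f_2,\dots$ be the densities of $(X_2,H_1),(X_2,H_2),(X_3,H_2),\dots$ with respect to P, and let $\kappa_l=\mathrm{Ent}f_l$. Each $f_l$ depends on one layer only, and $f_{l+1}$ is its conditional expectation given the other layer. For $f=f_l$, the sum in parentheses in eq. 5 therefore equals $\kappa_l-\kappa_{l+1}$. Rearranging,
$$\kappa_{l+1}-2\|R\|_1\le\big(1-e^{-\omega(W^0)}\big)\big(\kappa_l-2\|R\|_1\big).$$

The divergence between two Bernoulli laws is at most the absolute difference of their log-odds. By convexity,
$$\kappa_1\le\max_{\tilde x}KL\big(P(h|x)\,\|\,P(h|\tilde x)\big)\le\|W\|_1.$$
Since $\kappa_{2k}=KL(Q_k^x\|P)$, iterating proves the claim. □

With $R=0$, Pinsker's inequality bounds every coordinate of the bias by
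$$\sqrt{\|W\|_1/2}\,\big(1-e^{-\omega(W)}\big)^{k-1/2}.$$
As $\omega(W)\le\|W\|_1$, this recovers convergence for a fixed RBM, at a rate no worse than in eq. 1.

We will instead take $\|R\|_1$ to be a small multiple of n. Pinsker's inequality then says nothing, and the chain may be far from equilibrium. Nevertheless, a large bias forces the gradient of the convex function ψ to change quickly nearby, and this cannot happen often along a line.

**Theorem 3.3.** *Let θ and v be parameter vectors of any RBM, and suppose that $D_k(\theta+tv)\le D$ for all t in an interval I. Then*
$$\int_I\max_x\big(v'\delta_k(x;\theta+tv)\big)^2dt\le32\,D\,\|v\|_1.$$

*Proof.* Assume $v\ne0$ and $D>0$, since otherwise there is nothing to prove. The function
$$G(t)=\frac d{dt}\psi(\theta+tv)=E_{P_{\theta+tv}}v'T$$
is continuous and strictly increasing. Its total increase over $\mathbb R$ is at most $\|v\|_1$.

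Use eq. 2 at $\theta+tv$, with $z=sv$ and $s>0$. Its left side is nonnegative, and the increment of ψ is at most $sG(t+s)$. So for $t\in I$ and every x,
$$v'\delta_k(x;\theta+tv)\le G(t+s)-G(t)+D/s.\tag{6}$$

For each real t, let $\tau(t)>t$ be the unique solution of $(\tau-t)(G(\tau)-G(t))=D$, and put
$$m(t)=G(\tau(t))-G(t)=\frac D{\tau(t)-t}.$$
Then eq. 6 gives $v'\delta_k\le2m(t)$. The function τ is increasing, because one interval $[t,\tau(t)]$ cannot strictly contain another. Also $\tau(t)-t\ge D/\|v\|_1$.

Fix $t_0$ and set $t_{l+1}=\tau(t_l)$, so that $t_l\to\infty$. On $[t_l,t_{l+1})$ we have both
$$m(t)\le m_l:=G(t_{l+2})-G(t_l)\qquad\text{and}\qquad m(t)\le\frac D{t_{l+1}-t}.$$
Therefore
$$\int_{t_l}^{t_{l+1}}m^2\,dt\le\int_0^\infty\min(m_l,D/r)^2\,dr=2Dm_l.$$
Since $\sum_lm_l\le2\|v\|_1$, letting $t_0\to-\infty$ gives $\int_{\mathbb R}(2m)^2dt\le16D\|v\|_1$. This controls the positive part of $v'\delta_k$. Replacing $(t,v)$ by $(-t,-v)$ controls the negative part. □

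Partitions that balance length against mass in this way are familiar in one-dimensional spectral theory (Weidl, 1996).

## 4 Connection with the Architecture

### 4.1 Upper and Lower Bounds

The upper bound will follow directly from section 3. For the lower bound we need chains that remain in the wrong mode. As in Schonmann (1994), we compare the chain with a restricted law that is almost stationary. We identify a state with its set S of active units.

**Lemma 4.1.** *Consider an RBM with law proportional to $w(S)$. Suppose its weights are nonnegative and sum to at most 2J at each unit, where $J\ge2$, and its components have at most N units. Let $\nu=wq/Z_\nu$ be a probability law, with $q\ge0$, such that for every unit i*
$$\nu(i\in S)\le\frac18,\qquad\frac1{Z_\nu}\sum_{S\not\ni i}w(S)\big(q(S)-q(S\cup\{i\})\big)_+\le\epsilon.\tag{7}$$
*Then, from the starting point $x=0$, every unit satisfies*
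$$Q_k^0(u_i=1)\le\tfrac18+\epsilon\min\big(J^{2k+1},(2k+1)N\big).$$

*Proof.* Start the chain U with all units at zero, and perform its $2k+1$ layer updates one unit at a time. Start a second process $\bar U$ from ν. It visits the units in the same order and resamples each from its conditional law under ν, so it always has law ν.

Let $\pi_i$ and $\bar\pi_i$ be the conditional activation probabilities under the RBM and under ν. With $S^+=S\cup\{i\}$, a direct computation gives
$$E_\nu(\pi_i-\bar\pi_i)_+=\frac1{Z_\nu}\sum_{S\not\ni i}\frac{w(S)w(S^+)}{w(S)+w(S^+)}\big(q(S)-q(S^+)\big)_+\le\epsilon.$$

Drive each pair of updates by the same uniform variable ξ, and call $U_i>\bar U_i$ a violation. An update of i produces one exactly when $\bar\pi_i(\bar U)\le\xi<\pi_i(U)$. The sigmoid is increasing and $\frac14$-Lipschitz, so this has probability at most
$$\epsilon+\tfrac14\sum_jW_{ij}\Pr(U_j>\bar U_j).$$
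The largest violation probability $a_l$ after l layer updates thus satisfies $a_0=0$ and $a_{l+1}\le\epsilon+Ja_l/2$. Hence $a_l\le\epsilon J^l$.

For the other bound, note that just before the first violation in a component we have $\pi_i(U)\le\pi_i(\bar U)$. That violation therefore requires $\bar\pi_i(\bar U)\le\xi<\pi_i(\bar U)$. This event has probability at most ε at each of the at most $(2k+1)N$ updates in the component. □

We build ν from the random clusters of Fortuin and Kasteleyn (1972). Restricting to small clusters on expanding graphs is a device used by Jenssen, Keevash, and Perkins (2020). The estimate below needs no bound on the degrees.

**Lemma 4.2.** *Let A be an architecture on a set B and M a positive integer, with $A(S,B\setminus S)\ge\eta|S|$ whenever $|S|\le M$. Suppose $J\ge2$ and $16J^2e^{2-J\eta}\le1$. Then the RBM given by*
$$w(S)=\exp\big(-JA(S,B\setminus S)+2|S|\big),$$
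*whose weights are $2JA_{ij}$, admits a law ν satisfying eq. 7 with $\epsilon=2J^{-M}$.*

*Proof.* Open each edge independently with probability $1-e^{-2JA_{ij}}\le2JA_{ij}$. The clusters of S are the components formed by the open edges inside S. Let $q(S)$ be the probability that they all have at most M units. For nonempty C, let $\zeta(C)$ be $w(C)$ times the probability that C forms a single cluster.

For a partition of S into sets $C_r$,
$$\sum_rA(C_r,B\setminus C_r)=A(S,B\setminus S)+2\sum_{r<s}A(C_r,C_s).$$
It follows that $w(S)$ times the probability that the clusters of S are the $C_r$ equals $\prod_r\zeta(C_r)$. So ν is the law of the union of a random family of disjoint sets of size at most M, chosen with probability proportional to $\prod\zeta(C)$. Removing sets from such a family leaves another one. Hence any given distinct sets are all present with probability at most the product of their values of ζ.

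A cluster contains an open spanning tree. Every tree on m units containing j is the image of one of at most $4^{m-1}$ rooted plane trees, under a map sending the root to j. For a fixed plane tree, summing $\prod A_e$ over these maps, leaves first, gives at most 1. Therefore
$$\sum_{C\ni j,\ |C|\le M}\zeta(C)J^{|C|}\le\sum_{m\ge1}(8J)^{m-1}\big(Je^{2-J\eta}\big)^m\le\frac1{8J}.\tag{8}$$
In particular $\nu(j\in S)\le1/8$.

Now draw the family, open the edges at i afresh, and let Σ be the total size of the sets joined to i. The second expression in eq. 7 equals $\Pr(i\notin S,\ \Sigma\ge M)$. Expanding the product below and using eq. 8,
$$EJ^\Sigma\le E\prod_{C\text{ present}}\big(1+2JA(\{i\},C)J^{|C|}\big)\le\exp\Big(2J\sum_jA_{ij}\sum_{C\ni j,\ |C|\le M}\zeta(C)J^{|C|}\Big)\le e^{1/4}.$$
Markov's inequality finishes the proof. □

We can now state the main result.

**Theorem 4.3.** *Let A be any architecture, $\alpha\ge1$ and $k\ge2$.*

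*(a) Put $\varepsilon_k=2\alpha\,\phi_A(\alpha^{-1}\log k)+\frac\alpha2e^{-\sqrt k}$. Then $D_k(\theta)\le n\varepsilon_k$ whenever $\|\theta\|\le\alpha$, and*
$$\mathcal B_k(A,\alpha)\le48\,\varepsilon_k.$$

*(b) If $\phi=\phi_A(\lceil\log k\rceil)>0$ and $\alpha\ge1200\,\phi^{-1}\log(2/\phi)$, then*
$$\mathcal B_k(A,\alpha)\ge\phi^2/64.$$
*Moreover, there is θ with $\|\theta\|\le\alpha$ such that $\max_x\|\delta_k(x;\vartheta)\|_{\rm rms}^2\ge\phi/48$ whenever $\|\vartheta-\theta\|\le1$.*

*Proof.* (a) Let R be the part of W on an optimal set of edges for $\phi_A(\alpha^{-1}\log k)$. Then $\|R\|_1\le\alpha n\phi_A(\alpha^{-1}\log k)$. Each component of $W^0=W-R$ has absolute weight at most $\frac12\log k$, so $e^{-\omega(W^0)}\ge k^{-1/2}$. Also $\|W\|_1\le\alpha n/2$ and $(1-k^{-1/2})^{2k-1}\le e^{-\sqrt k}$. Lemma 3.2 gives the first claim. Theorem 3.3, with $\|v\|_1\le3n/2$, gives the second.

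(b) Put $M=\lceil\log k\rceil$ and $N=2k+2$. We distinguish two cases.

- If $\phi_A(N)\ge\phi/2$, let $A^*=A$ and $M^*=N$.
- Otherwise, delete weight less than $\phi n/2$ to obtain $A^*$ with components of at most N units, and let $M^*=M$.

In both cases $\phi_{A^*}(M^*)\ge\phi/2$.

Let $\eta=\phi/4$. Starting from V, repeatedly remove a nonempty set S of at most $M^*$ units whose $A^*$-weight to the other remaining units is less than $\eta|S|$. Let B be what is left when no such set exists. The removals cut weight at most $\phi n/4$, and deleting all edges inside B costs at most $|B|/2$ more. Together these deletions leave components of at most $M^*$ units. Hence $|B|\ge\phi n/2$.

Take $J=600\,\phi^{-1}\log(2/\phi)$. Since $\phi\le1/2$, we have $J\ge1500$ and
$$16J^2e^{2-J\eta}=16e^2J^2(\phi/2)^{150}\le1.$$
So Lemma 4.2 applies to the restriction of $A^*$ to B, with size bound $M^*$. In the first case, the error term of Lemma 4.1 is at most $2J^{-N}J^{2k+1}=2/J$. In the second, it is at most
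$$2J^{-M}(2k+1)(2k+2)\le24(e^2/J)^M.$$
Both are less than $1/8$. In this auxiliary RBM, started from zero, each unit is thus active after k steps with probability at most $1/4$.

Let θ be the parameter on A with energy $J\sum_{\{i,j\}\subset B}A^*_{ij}(u_i-u_j)^2$. Then $\|\theta\|\le2J\le\alpha$. If $\|\vartheta-\theta\|\le1$, the conditional log-odds of a unit $i\in B$ under ϑ are at most
$$J\sum_{j\in B}A^*_{ij}(2u_j-1)+2.$$
These are the log-odds in the auxiliary RBM, and they increase with u. With common uniform variables, the ϑ-chain from $x=0$ therefore stays below the auxiliary chain on B. The same argument applies to $1-u$ from $x=\mathbf1$. Thus
$$Q_k^{\mathbf1}(u_i=1)-Q_k^0(u_i=1)\ge\tfrac12\qquad(i\in B).$$

The left side is the $b_i$ coordinate of $\delta_k(\mathbf1;\vartheta)-\delta_k(0;\vartheta)$. One of these two biases therefore has squared rms norm at least $|B|/(16p)\ge\phi/48$. Finally, let v be the indicator of the offsets of B. For $0\le t\le1$ we have $\|\theta+tv\|\le2J$ and
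$$\max_x|v'\delta_k(x;\theta+tv)|\ge|B|/4\ge\phi n/8.\qquad\square$$

For example, planar architectures have $\phi_A(M)=O(M^{-1/2})$. Indeed, deleting $O(n/\sqrt M)$ vertices splits a planar graph into components of size at most M (Lipton & Tarjan, 1980). For them, a chain length independent of n achieves any given accuracy.

In contrast, the fully connected architecture with equal layers and $A_{ij}=2/n$ has $\phi_A(M)\ge\frac12-\frac Mn$. There a chain length exponential in n is necessary, already at a constant magnitude α.

### 4.2 Bias of Individual Parameters

Theorem 4.3(a) controls one direction at a time. After a small change of the parameters, we can control the mean square over all coordinates, so that no cancellation between coordinates is involved. The proof adapts a norm-maximizing argument from differentiability theory (compare Bates, Johnson, Lindenstrauss, Preiss, & Schechtman, 1999).

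**Lemma 4.4.** *For every θ, every $r>0$ and every integer $K\ge2$, there is $\theta^*$ with $\|\theta^*-\theta\|\le r$ such that*
$$\max_x\|\delta_k(x;\theta^*)\|_{\rm rms}^2\le28/K$$
*for every k with $D_k(\theta^*)\le nrK^{-K}$.*

*Proof.* Consider the compact sets $\mathcal M(\theta,s)=\{E_QT:KL(Q\|P_\theta)\le sp\}$. Let $\rho(s)\in[0,1]$ be the maximum of $\|m\|_{\rm rms}^2$ on $\mathcal M(\theta,s)$, and put $s_l=rK^{-l}$. Some $l\in\{0,\dots,K-1\}$ satisfies $\rho(2s_l)-\rho(2s_{l+1})\le1/K$.

Let $m^*=E_{Q^*}T$ attain $\rho(2s_{l+1})$. Set $z_e=s_lA_em^*_e$ and $\theta^*=\theta+z$.

Take any Q with $KL(Q\|P_{\theta^*})\le s_Kp$, and let $m=E_QT$. Both $z'E_QT$ and $\psi(\theta^*)-\psi(\theta)$ lie between the extreme values of $z'T$, which differ by at most $s_lp$. By eq. 2, $m\in\mathcal M(\theta,2s_l)$. Hence $\|m\|_{\rm rms}^2\le\|m^*\|_{\rm rms}^2+1/K$.

Subtracting eq. 2 for $Q^*$ from eq. 2 for Q gives
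$$s_lp\,\langle m^*,m^*-m\rangle\le KL(Q\|P_{\theta^*})+KL(Q^*\|P_\theta)\le3s_lp/K.$$
Therefore
$$\|m-m^*\|_{\rm rms}^2=\|m\|_{\rm rms}^2-\|m^*\|_{\rm rms}^2+2\langle m^*,m^*-m\rangle\le7/K.$$
Apply this to $Q_k^x$ and to $P_{\theta^*}$, and use the triangle inequality. □

**Theorem 4.5.** *For any family of architectures, the following are equivalent.*

1. *The family is hyperfinite.*
2. *For every $\alpha\ge1$, $\sup_A\mathcal B_k(A,\alpha)\to0$ as $k\to\infty$.*
3. *For all $\alpha,r,\eta>0$ there is $k_0$ with the following property. On every architecture of the family, every θ with $\|\theta\|\le\alpha$ is within distance r of some $\theta^*$ satisfying $\max_x\|\delta_k(x;\theta^*)\|_{\rm rms}\le\eta$ for all $k\ge k_0$.*

*Proof.* Under 1, $\varepsilon_k\to0$ uniformly over the family, for each magnitude. Theorem 4.3(a) then gives 2, and together with Lemma 4.4 it gives 3.

If 1 fails, there is $\phi_0>0$ such that for each k some member has $\phi_A(\lceil\log k\rceil)\ge\phi_0$. Theorem 4.3(b), with $\alpha=1200\,\phi_0^{-1}\log(2/\phi_0)$, contradicts both 2 and 3. □

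### 4.3 Convolutional Networks

The magnitude required in Theorem 4.3(b) grows as φ decreases, so that theorem does not give the exact rate at fixed α. For local architectures we can find it.

Call A **(d,q)-local** if its units can be placed on $\mathbb Z^d$, at most q per site, so that edges join sites at $\ell_\infty$ distance at most 1. After grouping pixels, a convolutional RBM is local, with q depending on the filter size and the number of channels but not on the image size.

Another example is the nearest-neighbor torus of even side, with the even sites visible and $A_{ij}=1/(2d)$. Folding each coordinate in half shows that it is $(d,2^d)$-local.

**Theorem 4.6.** *Let $d\ge2$ and $k\ge2$. Every (d,q)-local architecture satisfies*
$$\mathcal B_k(A,\alpha)\le C(d,q,\alpha)\,(\log k)^{-1/(d-1)}.$$
*There are constants $\alpha_d,c_d>0$ such that every torus of even side at least $4k+6$ satisfies*
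$$\mathcal B_k(A,\alpha)\ge c_d\,(\log k)^{-1/(d-1)}\qquad\text{for all }\alpha\ge\alpha_d.$$

*Proof.* For the upper bound, divide $\mathbb Z^d$ into cubes whose side L is a power of 2. A uniformly shifted grid cuts each edge with probability at most $d/L$. For some shift, the cut weights R therefore satisfy $\|R\|_1\le\alpha nd/(2L)$.

Splitting a cube of side $2^l$ into $2^d$ subcubes cuts weight at most $\alpha qd\,2^{l(d-1)}$, and a single site has depth at most $\alpha q$. Summing over scales gives $\omega(W-R)\le2\alpha qdL^{d-1}$.

Choose the largest L for which this is at most $\frac12\log k$. Lemma 3.2 gives $D_k\le\alpha n(d/L+e^{-\sqrt k})$, and Theorem 3.3 concludes. If k is too small for such an L to exist, use $\mathcal B_k\le9/4$.

For the lower bound, we use Peierls contours as in Schonmann (1994). Fix $\beta\ge4+2\log(6d)$, put $\alpha_d=4d\beta$, and take the energy
$$\beta\sum_{\{i,j\}}(u_i-u_j)^2-t\sum_iu_i,\qquad0\le t\le\ell^{-1/(d-1)}.$$
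Here $\ell=14d^2r$, for a positive integer r chosen below. In equilibrium, each unit is active with probability at least $1/2$. This follows from symmetry at $t=0$, convexity of ψ and translation invariance.

Fix a unit and start from $x=0$. Its state after $2k+1$ layer updates is unchanged if we clamp to zero all units outside the cube Λ of radius $2k+1$ around it. The clamped model is an RBM on $\Lambda\subset\mathbb Z^d$ with $w(S)=e^{-\beta|\partial S|+t|S|}$, where $\partial S$ is the edge boundary in $\mathbb Z^d$.

Call two edges adjacent if they lie on a common unit square, so that each edge has fewer than 6d neighbors. The contours of S are the connected components of $\partial S$. A contour Γ meets each unit square, and hence each cycle, in an even number of edges. The complement of Λ is connected and contains no edge of Γ, so $\Gamma=\partial S_\Gamma$ for a unique $S_\Gamma\subset\Lambda$. The set S is the symmetric difference of these sets. By the Loomis–Whitney inequality, $|S_\Gamma|\le|\Gamma|^{d/(d-1)}$.

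Let ν be the law of the clamped model conditioned on all contours having at most ℓ edges. The injective map $S\mapsto S\triangle S_\Gamma$ erases Γ and preserves the other contours. So for $|\Gamma|\le\ell$,
$$\nu(\Gamma\text{ is a contour})\le e^{-\beta|\Gamma|+t|S_\Gamma|}\le e^{-(\beta-1)|\Gamma|}.$$
At most $(6d)^{2m}$ connected sets of m edges contain a given edge. That edge thus lies in a contour of size m with probability at most $e^{-3m}$.

If $i\in S$, then $i\in S_\Gamma$ for some contour Γ, which contains one of the first $|\Gamma|^2$ edges of a fixed ray from i. Hence
$$\nu(i\in S)\le\sum_mm^2e^{-3m}<1/8.$$

Suppose that adding i to S creates a contour with more than ℓ edges. Deleting the edges at i breaks that contour into at most $12d^2$ connected subsets of $\partial S$. So S has a contour with at least $(\ell-2d)/(12d^2)\ge r$ edges. Therefore eq. 7 holds with $\epsilon=4d|\Lambda|e^{-3r}$.

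Since $|\Lambda|=(4k+3)^d$, some $r=O_d(\log k)$ makes $(2k+1)|\Lambda|\epsilon\le1/8$. By Lemma 4.1, the chosen unit is active under $Q_k^0$ with probability at most $1/4$. The bias of the parameter t is then at least $n/4$ in absolute value throughout the stated interval. Hence $\mathcal B_k\ge\ell^{-1/(d-1)}/16$. □

The case $t=0$ shows why we average over parameters. At this fixed parameter value, for every k, the bias is at least $n/4$ on all large tori.

It also shows that the upper bound is not a mixing statement. Along the line $t=0$, parametrized by large β, the chain is everywhere at total variation distance at least $1/4$ from equilibrium on these tori. Yet the bias per unit of the parameter β is small in mean square.

## 5 Connection with Likelihood Ascent

Bengio and Delalleau found experimentally that CD-k can be a good update direction even when its bias is large. We prove a statement of this kind with no exceptional parameter values. We use the Moreau envelope method of Davis and Drusvyatskiy (2019), with eq. 2 in place of an exact subgradient inequality.

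Let $\mathcal L(\theta)$ be the average log-likelihood of any data set, and let $\bar\Delta_k(\theta)$ be the average of $\Delta_k(x)$ over it. Put $\Theta=\{\|\theta\|\le\alpha\}$ and $\|z\|_*^2=\sum_ez_e^2/A_e$. The **smoothed log-likelihood** is
$$\tilde{\mathcal L}(\theta)=\max_{\vartheta\in\Theta}\Big\{\mathcal L(\vartheta)-\tfrac12\|\vartheta-\theta\|_*^2\Big\}.\tag{9}$$

**Theorem 5.1.** *With $\varepsilon_k$ as in Theorem 4.3, every $\theta\in\Theta$ satisfies*
$$\big\langle\bar\Delta_k(\theta),\nabla\tilde{\mathcal L}(\theta)\big\rangle\ge\tfrac12\|\nabla\tilde{\mathcal L}(\theta)\|_{\rm rms}^2-\varepsilon_k.\tag{10}$$
*Start from any $\theta_0\in\Theta$ and perform N stochastic CD-k updates on independently drawn examples, with learning rate $A_e/\sqrt N$ in coordinate e and clipping to Θ. Then*
$$\frac1N\sum_{s=0}^{N-1}E\|\nabla\tilde{\mathcal L}(\theta_s)\|_{\rm rms}^2\le2\varepsilon_k+\frac{2\alpha+3}{\sqrt N}.$$

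*Proof.* The second derivative of $\mathcal L+\psi$ in direction z is the data average of $\mathrm{Var}(z'T|x)$. By conditional independence and the Cauchy–Schwarz inequality,
$$\mathrm{Var}(z'T|x)\le\frac14\sum_{i\text{ hidden}}\Big(z_i+\sum_jz_{ij}x_j\Big)^2\le\frac12\|z\|_*^2.$$
By eq. 2 and Theorem 4.3(a), $\psi(\theta+z)\ge\psi(\theta)+z'E_{Q_k^x}T-n\varepsilon_k$. Averaging over the data and combining the two facts,
$$\mathcal L(\theta+z)\le\mathcal L(\theta)+z'\bar\Delta_k+\tfrac14\|z\|_*^2+n\varepsilon_k.\tag{11}$$

Since ψ is convex, the objective in eq. 9 is $\frac12$-strongly concave for $\|\cdot\|_*$. It has a unique maximizer $\theta+z$, so $\tilde{\mathcal L}$ is differentiable, with partial derivatives $z_e/A_e$. Comparing the maximizer with θ gives
$$\mathcal L(\theta+z)\ge\mathcal L(\theta)+\tfrac34\|z\|_*^2.$$
With eq. 11, this yields $z'\bar\Delta_k\ge\frac12\|z\|_*^2-n\varepsilon_k$. Dividing by $p\ge n$ proves eq. 10.

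Let $g_s$ be the stochastic update at $\theta_s$, and let $\theta_s+z_s$ be the maximizer there. The coordinates of $g_s$ lie in $[-1,1]$, and clipping does not increase the $\|\cdot\|_*$-distance to a point of Θ. Using $\theta_s+z_s$ as a candidate in eq. 9 at $\theta_{s+1}$,
$$\tilde{\mathcal L}(\theta_{s+1})\ge\tilde{\mathcal L}(\theta_s)+\frac{z_s'g_s}{\sqrt N}-\frac p{2N}.$$
Take expectations, apply eq. 10 and sum over s. The result follows from $\tilde{\mathcal L}\le0$ and
$$\tilde{\mathcal L}(\theta_0)\ge\mathcal L(\theta_0)\ge-n\log2-\|\theta_0\|_1\ge-(\alpha+1)p.\qquad\square$$

When the maximizer $\theta+z$ is interior to Θ, $\nabla\tilde{\mathcal L}(\theta)$ equals the exact gradient $\nabla\mathcal L(\theta+z)$. Also $\|z\|_*^2/p=\|\nabla\tilde{\mathcal L}(\theta)\|_{\rm rms}^2$. A small smoothed gradient thus places θ near an almost stationary point of the true log-likelihood. On a hyperfinite family, neither the chain length nor the number of updates needed for this depends on n.

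## 6 Conclusion

The bias of CD-k vanishes for each fixed RBM. We have shown that, in mean square and per unit, it vanishes uniformly over a family of architectures at all weight magnitudes exactly when the family is hyperfinite. The chain length required is governed by the size of the fragments of the network, and for local architectures the worst-case rate is exactly $(\log k)^{-1/(d-1)}$. On hyperfinite families, CD-k approximately ascends a smoothed log-likelihood even at parameter values where its bias remains large.

These guarantees cover arbitrary data, and our lower bounds show that they can require long chains. They do not explain the success of $k=1$ on particular data sets.
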